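\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{Rank-Free Bounds for Sketching the Responses\\ in Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the responses $B$ can be compressed in the regression problem
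$\min_X\norm{AX-B}_F^2+f(X)$, where $A\in\R^{n\times d}$. Avron, Clarkson and Woodruff showed, for a broad class of right orthogonally invariant regularizers $f$, that a sketch $BR$ with $\poly(\rank(A)/\eps)$ columns determines a matrix $P$ for which $PB$ is a $(1+\eps)$-approximate solution. We ask whether the dependence on the rank is needed. When $f$ is a norm, we show that subspace embeddings can be replaced by a weaker requirement: a Gaussian sketch should not inflate $f$, or its dual norm, on any one fixed matrix. It follows that $\poly(\eps^{-1}\log d)$ columns suffice for every monotone norm of the lengths of the rows $x_i$ of $X$, including $(\sum_i\norm{x_i}^p)^{1/p}$ for all $1\le p\le\infty$. In this family convexity is the exact dividing line: for each $p<1$, one needs $d^{\Omega(1)}$ columns even for an approximation factor of $d^{\Omega(1)}$. For $1\le p\le2$ and $d\ge\eps^{-4}$ we find the optimal number of columns, which is
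$\Theta(\eps^{-1}\min\{\rank(A),\,p/(p-1),\,\eps^{-1}\log d\})$.
\end{abstract}

\section{Introduction}

In multiple-response regression, one design matrix $A\in\R^{n\times d}$ is used to fit every column of $B\in\R^{n\times d'}$:
\begin{equation}\label{eq main}
\Delta_*(B)\equiv\min_{X\in\R^{d\times d'}}\cost_B(X),\qquad
\cost_B(X)\equiv\norm{AX-B}_F^2+f(X).
\end{equation}
Under ridge regularization the solution is $PB$, for a matrix $P$ that does not depend on $B$. Most other regularizers couple the columns, so that the right way to fit one response depends on all the others.

Avron, Clarkson and Woodruff \cite[\S5]{ACW} showed that this coupling can be computed from a sketch. Their theorem applies to right orthogonally invariant norms, and also to the \emph{$v$-norms}
\[
\norm{X}_{v,p}\equiv\Big(\sum_{i}\norm{x_i}^p\Big)^{1/p},\qquad x_i\text{ the rows of }X,
\]
including the nonconvex ones with $p<1$. Their solution has the form $PB$, where $P$ is computed from $A$ and $BR$, and $R$ has $\poly(\rank(A)/\eps)$ columns. The rank enters because $R$ must embed a subspace whose dimension can be as large as the rank.

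The same paper shows that for ridge regression, the number of \emph{rows} of a sketch need not depend on the rank. Here we ask the corresponding question about \emph{columns}: how many mixtures of the responses must be seen in order to know how to fit all of them? The answer separates regularizers that the embedding argument treats alike.

\subsection{Results}

The following definition isolates the form of the reduction in \cite{ACW}.

\begin{definition}[response scheme]
A \emph{scheme with $m$ columns} for $A$ and $f$ draws $R\in\R^{d'\times m}$ from a distribution that does not depend on the entries of $B$. From $A$, $R$ and $BR$ it then computes, by any randomized procedure, a matrix $P\in\R^{d\times n}$. It is \emph{$\eps$-accurate} if for every $B$, with probability at least $9/10$, $\cost_B(PB)\le(1+\eps)\Delta_*(B)$.
\end{definition}

The resource we count is $m$. Our schemes solve convex programs exactly, and the one in \S\ref{sec general} also differentiates their solutions; we do not analyze running times. Our lower bounds hold for all schemes.

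\subsubsection{General Norms}

In \S\ref{sec general} we give a scheme for every right orthogonally invariant norm. Its size is governed by the effect of a Gaussian sketch on a single fixed matrix, in the norm and in its dual. One consequence is the following.

\begin{theorem}[Special case of Cor.~\ref{cor block}]
Let $f(X)=\psi(\norm{x_1},\dots,\norm{x_d})$, where $\psi$ is any monotone norm. For every $A$ there is an $\eps$-accurate scheme with $O(\eps^{-3}\log^5(d/\eps))$ columns.
\end{theorem}

The corollary covers the $v$-norms for $1\le p\le\infty$, sorted $\ell_1$ norms of the row lengths, and penalties on polynomially many overlapping groups of rows.

A sketch this narrow misses most of the column space of $B$, so the sketched solution does not directly say what $P$ should do there. We take $P$ from the \emph{derivative} of the sketched solution with respect to the sketch. The expected derivative is a good choice of $P$. A single derivative is controlled only in Frobenius norm, which can differ from $f$ by a power of $d$. We remove this error in $O(\log(d/\eps))$ rounds, each of which ties the solution more tightly to the previous $P$.

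Earlier sketches for group-sparse and other regularized problems \cite{PW,BDN,YL} compress the rows. For the columns, the closest work besides \cite{ACW} is that of Mishali and Eldar \cite{ME}. They show that one random mixture preserves the support of a noiseless, sufficiently sparse solution; they do not approximate an objective value. Logarithmic target dimensions are known for clustering \cite{MMR}, where a solution is described by a partition.

Our proof borrows three ideas. Passing from a nonlinear function of a Gaussian to its linear part is the Gaussian projection of Banach space theory \cite{Pis}. Controlling the derivative of a convex estimator by Stein's identity \cite{Ste} is a familiar tool in statistics \cite{BZ}. Doubling a proximal term around a moving center is used in stochastic optimization \cite{All,FKT}.

\subsubsection{Nonconvex $v$-Norms}

In \S\ref{sec nonconvex} we show that for $p<1$ a polynomial number of columns, as in \cite{ACW}, cannot be avoided.

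\begin{theorem}[Short form of Thm.~\ref{thm nonconvex}]
For each $p\in(0,1)$ there is $c>0$ such that, for $f=\lambda\norm{\cdot}_{v,p}$ and suitable $A$ and $\lambda$, every scheme with $m\le d^c$ columns loses a factor $d^c$. This happens even when $B$ has only $m+1$ columns.
\end{theorem}

We construct a matrix $A$ and a subspace in which each vector has a cheap representation by the columns of $A$, while every representation that depends linearly on the vector is expensive. The construction encodes a circuit by indicator vectors and linear consistency constraints, as in \cite{ABSS}. Its analysis uses the preservation of $\ell_1$ norms by expanders \cite{BGIKS}.

\subsubsection{Optimal Bounds for $1\le p\le2$}

In \S\ref{sec tight} we settle the range from the group lasso to the Frobenius norm. Let $q\equiv p/(p-1)$.

\begin{theorem}[Combining Cor.~\ref{cor upper} and Thm.~\ref{thm lower}]
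Let $1\le p\le2$, let $\eps$ be sufficiently small, and let $d\ge\eps^{-4}$. In the worst case over $\lambda$ and over $A$ of rank at most $r$, the number of columns needed by an $\eps$-accurate scheme for $f=\lambda\norm{\cdot}_{v,p}$ is
\[
\Theta\big(\eps^{-1}\min\{r,\ q,\ \eps^{-1}\log d\}\big).
\]
\end{theorem}

Thus $O(1/\eps)$ columns suffice for each fixed $p\in(1,2]$, whatever the dimensions. The scheme solves one sketched problem and uses its row lengths as the weights of one ridge regression. The exact order for $p>2$, and the best exponent for $p<1$, remain open.

Writing such penalties as reweighted ridge penalties is classical \cite{BJMO}, and Sagnol and Pauwels \cite{SP} relate the choice of weights to A-optimal design. Choosing weights from a sketch amounts to optimizing a randomized trace estimator. Saibaba and Ipsen \cite{SI} bound the number of samples for such problems by nets and chaining over the parameter set, which here has dimension $d$. We use no uniform convergence.

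\subsection{Basic Definitions and Notation}

Throughout, $d\ge2$ and $\eps\in(0,1]$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_*$ for the trace norm, $\ip XY\equiv\tr(X^\top Y)$, and $a_+\equiv\max\{a,0\}$. Rows of matrices are treated as column vectors. A norm on vectors is \emph{monotone} if it is a nondecreasing function of the absolute values of the coordinates. A \emph{Gaussian sketch with $m$ columns} is a matrix $R$ with independent $N(0,1/m)$ entries, so that $\E RR^\top=I$.

\begin{definition}[piroi norm, after \cite{ACW}]
A \emph{piroi norm} $f$ is a norm on matrices with $d$ rows and any given number of columns, unchanged by appending zero columns and by right multiplication with an orthogonal matrix. Its dual is $f^\circ(Z)\equiv\max\{\ip ZX: f(X)\le1\}$.
\end{definition}

An orthogonal projection $\Pi$ is the midpoint of the orthogonal matrices $I$ and $2\Pi-I$. Hence $f(X\Pi)\le f(X)$, and deleting columns does not increase $f$.

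\section{General Norms}\label{sec general}

In this section $f$ is a piroi norm. The following condition takes the place of subspace embedding.

\begin{definition}[stability]
The norm $f$ is \emph{$(m,\delta)$-stable} if for a Gaussian sketch $R$ with $m$ columns, for both $\phi=f$ and $\phi=f^\circ$, and for each fixed $X$,
\[
\E\,(\phi(XR)-\phi(X))_+^2\le\delta^2\phi(X)^2.
\]
\end{definition}

\begin{lemma}\label{lem block}
Suppose the norm $f$ has the form $f(X)=\psi(\norm{W_1X}_F,\dots,\norm{W_bX}_F)$, for fixed matrices $W_l$ and a monotone norm $\psi$. Then $f$ is $(m,\delta)$-stable for $m\ge2(1+\ln b)/\delta^2$.
\end{lemma}

\begin{proof}
For fixed $U_1,\dots,U_b$ of Frobenius norm at most one, let $\xi\equiv(\max_l\norm{U_lR}_F-1)_+$. Gaussian concentration gives $\Pr[\xi^2>s]\le\min\{1,be^{-ms/2}\}$, and integrating gives $\E\xi^2\le2(1+\ln b)/m$. Taking for $U_l$ the normalizations of the $W_lX$, we have $f(XR)\le(1+\xi)f(X)$.

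By the Hahn--Banach theorem, any $Z$ can be written as $\sum_lW_l^\top Z_l$ with $f^\circ(Z)=\psi^\circ((\norm{Z_l}_F)_l)$, where the dual norm $\psi^\circ$ is monotone. Taking for $U_l$ the normalizations of the $Z_l$, we have $f^\circ(ZR)\le\psi^\circ((\norm{Z_lR}_F)_l)\le(1+\xi)f^\circ(Z)$.
\end{proof}

\subsection{Three Gaussian Lemmas}

\begin{lemma}\label{lem small ball}
Let $0<p\le2$ and let $g$ be a standard Gaussian vector. For fixed $X$, with probability at least $0.99$, $\norm{Xg}_p\ge2^{-1/p}\norm X_{v,p}/200$.
\end{lemma}

\begin{proof}
Each row has $|\ip{x_i}g|<\norm{x_i}/200$ with probability at most $1/200$. By Markov's inequality, with probability at least $0.99$ such rows carry at most half of $\sum_i\norm{x_i}^p$.
\end{proof}

\begin{lemma}\label{lem bessel}
If $R$ is a Gaussian sketch and $Y$ is a square-integrable random matrix, possibly depending on $R$, then $\norm{\E YR^\top}_F^2\le\E\norm Y_F^2$.
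\end{lemma}

\begin{proof}
For $U\equiv\E YR^\top$ we have $\norm U_F^2=\E\ip Y{UR}\le(\E\norm Y_F^2)^{1/2}\norm U_F$.
\end{proof}

For a differentiable convex function $V$ on $\R^{n\times m}$, let
\[
V''(C;E)\equiv\liminf_{\theta\downarrow0}\ \theta^{-2}\big(V(C+\theta E)-V(C)-\theta\ip{\nabla V(C)}E\big).
\]
The next lemma is a one-sided form of Stein's identity.

\begin{lemma}\label{lem stein}
Suppose also that $\nabla V$ grows at most linearly. Let $C\equiv BR$ and $E\equiv BR'$, for independent Gaussian sketches $R,R'$. Then $\E V''(C;E)\le\frac12\E\ip{\nabla V(C)}C$.
\end{lemma}

\begin{proof}
The matrix $C+\theta E$ has the law of $\sqrt{1+\theta^2}\,C$, and $\E\ip{\nabla V(C)}E=0$. So the quotient defining $V''$ has expectation $\theta^{-2}\E[V(\sqrt{1+\theta^2}\,C)-V(C)]$. By dominated convergence this tends to $\frac12\E\ip{\nabla V(C)}C$. The quotient is nonnegative by convexity, so Fatou's lemma applies.
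\end{proof}

\subsection{One Round}

Replacing $X$ by $LX$ for an invertible $L$, with the matching changes to $A$ and $f$, affects neither the problem nor stability. By John's theorem we may therefore assume that $\norm x\le f(x)\le\sqrt d\norm x$ for single columns $x$. The SVD then gives $\norm X\le f(X)\le\sqrt d\norm X_*$, and so
\begin{equation}\label{eq john}
\norm X_F/d\le f(X)\le d\norm X_F.
\end{equation}

Fix $P\in\R^{d\times n}$ and $\rho>0$. Define
\[
Q(Y,C)\equiv\norm{AY-C}_F^2+\rho\norm{Y-PC}_F^2,\qquad
\Phi(P,\rho)\equiv\min_X\ f(X)+Q(X,B).
\]
For $C\in\R^{n\times m}$, let $V(C)$ be the minimum over $Y$ of $f(Y)+Q(Y,C)$, and let $Y(C)$ be the minimizer. The objective is strongly convex in $Y$, and $\nabla_YQ$ is linear, so $Y(\cdot)$ is Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. At such points put
\[
J(C)\equiv\frac1m\sum_{j=1}^m\frac{\partial Y_{:j}}{\partial C_{:j}}(C)\ \in\R^{d\times n},
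\]
where $Y_{:j}$ and $C_{:j}$ are the $j$'th columns. Computing $J(C)$ requires no knowledge of $B$.

\begin{lemma}\label{lem round}
Let $f$ be $(m,\delta)$-stable with $\delta\le1$, and let $B$ have rank $n$. Let $P'$ be the average of $N$ independent copies of $J(BR)$, where $R$ is a Gaussian sketch with $m$ columns. With $\gamma\equiv3\delta+4/N$,
\[
\E\,\Phi(P',2\rho)\le(1+\gamma)\Phi(P,\rho)
\quad\text{and}\quad
\E\cost_B(P'B)\le(1+\gamma)\Phi(P,\rho)+d^2/\rho.
\]
\end{lemma}

\begin{proof}
Write $\Phi\equiv\Phi(P,\rho)$, $C\equiv BR$, $Y\equiv Y(C)$ and $J\equiv J(C)$. Since $C$ has a density, $J$ is defined almost surely. Gaussian integration by parts gives
\[
\bar X\equiv\E YR^\top=\sum_j\E\,Y_{:j}R_{:j}^\top=(\E J)B.
\]

\emph{The mean $\bar X$ is a good solution.} Let $X$ attain $\Phi$. Then $V(C)\le f(XR)+Q(XR,BR)$. The first term has $L^2$ norm at most $(1+\delta)f(X)$. The second is a positive semidefinite quadratic form in Gaussians with mean $Q(X,B)$, so its $L^2$ norm is at most $\sqrt3\,Q(X,B)$. Therefore
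\[
\E V(C)\le(1+\delta)\Phi,\qquad(\E V(C)^2)^{1/2}\le2\Phi.
\]
Choose $Z$ with $f^\circ(Z)=1$ and $\ip Z{\bar X}=f(\bar X)$. By stability of $f^\circ$, Cauchy--Schwarz, and $f(Y)\le V(C)$,
\[
f(\bar X)=\E\ip{ZR}Y\le\E[f^\circ(ZR)f(Y)]\le\E f(Y)+2\delta\Phi.
\]
Lemma~\ref{lem bessel} gives $\norm{A\bar X-B}_F^2\le\E\norm{AY-C}_F^2$. Adding,
\begin{equation}\label{eq mean}
\cost_B(\bar X)\le\E V(C)+2\delta\Phi\le(1+3\delta)\Phi.
\end{equation}

\emph{The fluctuation is small.} Optimality of $Y$ means that $-\nabla_YQ(Y,C)$ is a subgradient of $f$ at $Y$. Adding the subgradient inequality to the exact expansion of the quadratic $Q$, we get for every $C_1$
\begin{equation}\label{eq strong}
V(C_1)\ge V(C)+\ip{\nabla_CQ(Y,C)}{C_1-C}+Q(Y(C_1)-Y,\ C_1-C).
\end{equation}
Also $V(C_1)\le f(Y)+Q(Y,C_1)$. These bounds hold at every $C$, so $V$ is convex and differentiable, and its gradient $\nabla_CQ(Y(C),C)$ grows linearly. For $s\ge1$, the candidate $sY$ shows that $V(sC)\le s^2V(C)$. Hence $\ip{\nabla V(C)}C\le2V(C)$.

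Let $E\equiv BR'$ for an independent sketch $R'$, and let $\dot Y$ be the derivative of $Y(\cdot)$ at $C$ in direction $E$. By \eqref{eq strong}, $V''(C;E)\ge Q(\dot Y,E)$. Given $C$, the means of $\dot YR'^\top$ and $ER'^\top$ are $JB$ and $B$. Applying Lemma~\ref{lem bessel} to each of the two terms of $Q$, and then Lemma~\ref{lem stein},
\[
\E\,Q(JB,B)\le\E\,Q(\dot Y,E)\le\E V''(C;E)\le\E V(C)\le2\Phi.
\]
A variance is at most the second moment, so $\E\,Q(JB-\bar X,0)\le2\Phi$. Thus $\Xi\equiv P'B-\bar X$ has mean zero and
\begin{equation}\label{eq var}
\E\big[\norm{A\Xi}_F^2+\rho\norm\Xi_F^2\big]\le2\Phi/N.
\end{equation}

Using $\bar X$ as a candidate, $\Phi(P',2\rho)\le\cost_B(\bar X)+2\rho\norm\Xi_F^2$. With \eqref{eq mean} and \eqref{eq var} this gives the first claim. The second follows in the same way from
\[
\E\cost_B(P'B)\le\cost_B(\bar X)+\E\big[\norm{A\Xi}_F^2+f(\Xi)\big]
\]
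and $f(\Xi)\le d\norm\Xi_F\le\rho\norm\Xi_F^2+d^2/\rho$.
\end{proof}

\subsection{The Scheme}

To choose the first value of $\rho$ we need a rough estimate of the optimum.

\begin{lemma}\label{lem scale}
From $Bg$, for one standard Gaussian vector $g$, one can compute a number $\hat\Delta$ that with probability at least $0.98$ is within a factor $\kappa=O(d)$ of $\Delta_*(B)$.
\end{lemma}

\begin{proof}
Assume $B\ne0$, since otherwise the estimate below is exact. Let $\Delta_F$ denote the optimum when $f$ is replaced by $\norm\cdot_F$. By \eqref{eq john}, it is within a factor $d$ of $\Delta_*$. Put $\hat\Delta\equiv\Delta_F(Bg)$. By Jensen's inequality $\E\hat\Delta\le\Delta_F(B)$, so $\hat\Delta\le100\Delta_F(B)$ with probability at least $0.99$.

Since $s=\inf_{\tau>0}(\tau/2+s^2/(2\tau))$, the formula for the ridge optimum gives
\[
\Delta_F(B)=\inf_{\tau>0}\ \tau/2+\norm{M_\tau^{1/2}B}_F^2,\qquad M_\tau\equiv(I+2\tau AA^\top)^{-1}.
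\]
Let $\sigma\equiv\Delta_F(B)$. Taking $\tau=\sigma$ shows that $\norm{M_\sigma^{1/2}B}_F^2\ge\sigma/2$. As $M_\tau$ decreases with $\tau$, the same formula for $Bg$ gives $\hat\Delta\ge\min\{\sigma/2,\norm{M_\sigma^{1/2}Bg}^2\}$. By Lemma~\ref{lem small ball} this is $\Omega(\sigma)$ with probability at least $0.99$.
\end{proof}

\begin{theorem}\label{thm general}
There is an absolute constant $c>0$ with the following property. If the piroi norm $f$ is $(m,\,c\eps/\log(d/\eps))$-stable, then for every $A$ there is an $\eps$-accurate scheme with $O(m\,\eps^{-1}\log^2(d/\eps))$ Gaussian columns.
\end{theorem}

\begin{proof}
We obtain accuracy $O(\eps)$, which suffices after rescaling $\eps$. Let
\[
T\equiv1+\lceil\log_2(d^4\kappa^2/\eps^2)\rceil,\qquad N\equiv\lceil T/\eps\rceil,\qquad\delta\equiv\eps/T.
\]
The sketch consists of one column for Lemma~\ref{lem scale} and $TN$ independent Gaussian sketches with $m$ columns each, all drawn in advance. Write $\Delta_*\equiv\Delta_*(B)$, and condition on a value of $\hat\Delta$ within a factor $\kappa$ of it. If $\hat\Delta=0$ then $B=0$, and any $P$ will do.

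Otherwise let $B_+\equiv[\,B\ \ \beta I_n\,]$, where $\beta^2n=\eps\hat\Delta/\kappa\le\eps\Delta_*$. This matrix has rank $n$. The scheme turns a Gaussian sketch of $B$ into one of $B_+$ by adding independent Gaussian noise. Set $P_0\equiv0$ and $\rho_t\equiv2^t\eps/(d^2\kappa\hat\Delta)$. For $t=0,\dots,T-1$, obtain $P_{t+1}$ from $P_t$ and $\rho_t$ by Lemma~\ref{lem round}, applied to $B_+$ with $N$ unused sketches. Output $P_T$.

An optimal $X^*$ for $B$ has $\norm{X^*}_F\le d\Delta_*$. Padding it with zero columns shows, for $B_+$, that
\[
\Phi(P_0,\rho_0)\le\Delta_*+\beta^2n+\rho_0d^2\Delta_*^2\le(1+2\eps)\Delta_*.
\]
The choice of $T$ gives $d^2/\rho_{T-1}\le\eps\Delta_*$. Apply the first bound of Lemma~\ref{lem round} in the first $T-1$ rounds and the second bound in the last:
\[
\E\cost_B(P_TB)\le\E\cost_{B_+}(P_TB_+)\le(1+7\eps/T)^T(1+2\eps)\Delta_*+\eps\Delta_*=(1+O(\eps))\Delta_*.
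\]
The excess $\cost_B(P_TB)-\Delta_*$ is nonnegative, so by Markov's inequality it is $O(\eps)\Delta_*$ with probability at least $0.95$. The total failure probability is below $1/10$.
\end{proof}

\begin{corollary}\label{cor block}
For $f$ as in Lemma~\ref{lem block} and every $A$, there is an $\eps$-accurate scheme with $O(\eps^{-3}\log^4(d/\eps)\log(2b))$ columns.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem block} and Theorem~\ref{thm general}.
\end{proof}

\section{Nonconvex $v$-Norms}\label{sec nonconvex}

In this section $p\in(0,1)$ is fixed, and implied constants may depend on it. For a large integer $t$, let
\[
k\equiv2^t,\qquad D\equiv\lceil60/p\rceil,\qquad K\equiv\lceil2^{t/(1-p)}\rceil.
\]
Let $\Sigma$ be an alphabet of size $s\equiv K^2$ that contains $+1$ and $-1$. For a vector-valued function $\mu$ on a finite set, write $\norm\mu_p^p\equiv\sum_a\norm{\mu(a)}^p$ and $\norm\mu_1\equiv\sum_a\norm{\mu(a)}$. For a map $h$ on that set, write $(h\mu)(b)\equiv\sum_{a:h(a)=b}\mu(a)$. Note that $\norm{h\mu}_1\le\norm\mu_1\le\norm\mu_p$.

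\subsection{The Construction}

The first lemma adapts the argument of \cite{BGIKS}.

\begin{lemma}\label{lem hash}
For large $t$ there are maps $h_1,\dots,h_D:\Sigma^2\to\Sigma$ such that every vector-valued $\mu$ on $\Sigma^2$ satisfies
\[
\frac1D\sum_j\norm{h_j\mu}_1^p\ge2^{-p/3}\norm\mu_1^p-2K^{p-1}\norm\mu_p^p.
\]
\end{lemma}

\begin{proof}
For an ordered subset of $\Sigma^2$, call $(a,j)$ a \emph{repeat} if $h_j(a)=h_j(a')$ for some earlier $a'$. The number of repeats does not depend on the order. Choose the maps uniformly at random. In a set of size $u\le K$, each pair is a repeat with probability at most $K/s=s^{-1/2}$, given the earlier values. So more than $pDu/10\ge6u$ repeats occur with probability at most $2^{Du}s^{-3u}$. There are at most $s^{2u}$ sets of size $u$, and $\sum_{u\ge1}(2^D/s)^u<1$ for large $t$. We can therefore fix maps for which every set of size $u\le K$ has at most $pDu/10$ repeats.

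Write $\mu=\mu'+\mu''$, where $\mu'$ keeps the $K$ values of largest norm, ordered by decreasing norm. The triangle inequality gives
\[
\norm{h_j\mu'}_1\ge\norm{\mu'}_1-2\sum_{a:\,(a,j)\text{ is a repeat}}\norm{\mu'(a)}.
\]
The bound on repeats holds for every initial segment of the order. So by summation by parts, the sum of $\norm{\mu'(a)}$ over all repeats is at most $(pD/10)\norm{\mu'}_1$. Hence the numbers $\norm{h_j\mu'}_1$ have average at least $(1-p/5)\norm{\mu'}_1$. None exceeds $\norm{\mu'}_1$, and $y^p\ge y$ on $[0,1]$, so their $p$'th powers have average at least $(1-p/5)\norm{\mu'}_1^p$.

Each value of $\mu''$ has norm at most $K^{-1/p}\norm\mu_p$, so $\norm{\mu''}_1\le K^{1-1/p}\norm\mu_p$. The lemma now follows from $\norm{h_j\mu}_1^p\ge\norm{h_j\mu'}_1^p-\norm{\mu''}_1^p$, from $\norm{\mu'}_1^p\ge\norm\mu_1^p-\norm{\mu''}_1^p$, and from $1-p/5\ge2^{-p/3}$.
\end{proof}

\begin{definition}[gates]
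For $1\le\ell\le t$, a \emph{gate of level $\ell$} is a pair $(I,c)$, where $I\subseteq\{1,\dots,k\}$ is a dyadic interval of length $2^\ell$ and $c\in\{1,\dots,D\}^{\ell-1}$. Let $n_\ell$ be the number of such gates. For $\ell\ge2$, the \emph{children} of $(I,(c,j))$ are $(I_1,c)$ and $(I_2,c)$, where $I_1,I_2$ are the halves of $I$.
\end{definition}

The matrix $A$ has one column for each gate $g$ and each $a\in\Sigma^2$. Given $X$ with rows $x_{g,a}$, put $\mu_g(a)\equiv n_\ell^{1/p}x_{g,a}$, where $\ell$ is the level of $g$. Then
\[
\norm X_{v,p}^p=\sum_{\ell=1}^tC_\ell,\qquad C_\ell\equiv\text{the average of }\norm{\mu_g}_p^p\text{ over level }\ell.
\]
Let $\pi_1,\pi_2:\Sigma^2\to\Sigma$ be the coordinate maps. Let $\val(\pm1)\equiv\pm1$, with $\val\equiv0$ on the rest of $\Sigma$. We define $A$ by listing the rows of $AX$.
\begin{enumerate}
\item \emph{Inputs.} For each gate $g$ of level one, with interval $\{i_1,i_2\}$, and for $e=1,2$, row $i_e$ is $\sum_a\val(\pi_e(a))\mu_g(a)$. These are the first $k$ rows.
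\item \emph{Consistency.} For each gate $g=(I,(c,j))$ with children $g_1,g_2$, and for $e=1,2$, there are $s$ rows holding the values of $\pi_e\mu_g-h_j\mu_{g_e}$.
\end{enumerate}
Let $B_0$ be the matrix that equals $I_k$ on the input rows and zero on the others.

\subsection{Individual and Joint Representations}

\begin{lemma}\label{lem cheap}
For every $b\in\R^k$ there is $x$ with $Ax=B_0b$ and $\norm x_p^p\le t\norm b_\infty^p/(2^p-1)$.
\end{lemma}

\begin{proof}
Let $z\in\{\pm1\}^k$. Label each gate of level one by $(z_{i_1},z_{i_2})$. Label each later gate $(I,(c,j))$ by the images under $h_j$ of the labels of its two children. Taking $\mu_g$ to be the indicator of the label of $g$ gives a vector $x(z)$ with $Ax(z)=B_0z$ and $\norm{x(z)}_p^p=t$.

Signed binary expansion writes $b=\norm b_\infty\sum_{i\ge1}2^{-i}z^{(i)}$ with $z^{(i)}\in\{\pm1\}^k$. Take the same combination of the $x(z^{(i)})$, and use subadditivity of $\norm\cdot_p^p$.
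\end{proof}

\begin{lemma}\label{lem costly}
If $AX=B_0$, then $\norm X_{v,p}\ge\omega\equiv4^{-1/p}(k/2)^{1/6}$.
\end{lemma}

\begin{proof}
Here the functions $\mu_g$ take values in $\R^k$. Let $\mu_g^I$ keep only the coordinates in $I$, and let $\Psi_\ell$ be the average of $\norm{\mu_g^I}_1^p$ over the gates $g=(I,c)$ of level $\ell$. Input row $i$ equals the $i$'th unit vector, so $\Psi_1\ge1$. Also $\Psi_t\le C_t$.

Let $g=(I,(c,j))$ have level $\ell+1$. By Minkowski's inequality, concavity of $y^{p/2}$, and the consistency rows,
\[
\norm{\mu_g^I}_1^p
\ge\Big(\sum_{e=1,2}\norm{\mu_g^{I_e}}_1^2\Big)^{p/2}
\ge\frac{2^{p/2}}2\sum_{e=1,2}\norm{\pi_e\mu_g^{I_e}}_1^p
=\frac{2^{p/2}}2\sum_{e=1,2}\norm{h_j\mu_{g_e}^{I_e}}_1^p.
\]
When $g$ and $e$ are uniformly random, $g_e$ is a uniformly random gate of level $\ell$, independent of $j$. So Lemma~\ref{lem hash} gives
\[
\Psi_{\ell+1}\ge2^{p/6}\Psi_\ell-3K^{p-1}C_\ell.
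\]
Multiplying by $2^{-p\ell/6}$ and summing over $\ell<t$,
\[
1\le(k/2)^{-p/6}C_t+3K^{p-1}\sum_{\ell<t}C_\ell\le4(k/2)^{-p/6}\norm X_{v,p}^p,
\]
where the last step uses $K^{p-1}\le1/k$.
\end{proof}

\begin{theorem}\label{thm nonconvex}
For each $p\in(0,1)$ there is $c>0$ such that for all large $d$ there are a matrix $A$ with $d$ columns and a weight $\lambda>0$ with the following property. For $f=\lambda\norm\cdot_{v,p}$ and every scheme with $m\le d^c$ columns, there is a nonzero $B$ with $m+1$ columns such that $\cost_B(PB)\ge d^c\Delta_*(B)$ with probability at least $9/10$.
\end{theorem}

\begin{proof}
The construction has $2^{O(t)}$ columns. Take the largest $t$ for which it has at most $d$, and pad $A$ with zero columns; this preserves Lemmas~\ref{lem cheap} and~\ref{lem costly}. Then $k=d^{\Omega(1)}$. On the compact set $\norm X_{v,p}\le\omega/2$, the loss $\norm{AX-B_0}_F^2$ has a positive minimum. So for small enough $\lambda$,
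\begin{equation}\label{eq joint}
\cost_{B_0}(X)\ge\lambda\omega/2\qquad\text{for all }X.
\end{equation}

Suppose $m+1\le k^{p/12}$, and let $B\equiv B_0G$, where $G\in\R^{k\times(m+1)}$ is standard Gaussian. With probability at least $0.99$, all entries of $G$ are $O(\sqrt t)$. Applying Lemma~\ref{lem cheap} to each column then gives
\[
\Delta_*(B)=O\big(\lambda((m+1)t)^{1/p}\sqrt t\big)=O(\lambda k^{1/12}t^{1/p+1/2}).
\]

Given $R$, choose a unit vector $u$ with $R^\top u=0$. Then $y\equiv Gu$ is standard Gaussian and independent of $(R,GR)$, and hence of $P$. With $X\equiv PB_0$,
\[
\cost_B(PB)\ge\norm{(AX-B_0)y}^2+\lambda\norm{Xy}_p.
\]
By Lemma~\ref{lem small ball} for each term, and \eqref{eq joint}, this is $\Omega(\lambda k^{1/6})$ with probability at least $0.98$.

So for large $t$, with probability at least $0.97$ over $G$ and the scheme, the ratio $\cost_B(PB)/\Delta_*(B)$ is at least $k^{1/13}$. Fix $G$ by averaging, and choose $c$ so that $d^c+1\le k^{p/13}$.
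\end{proof}

\section{Optimal Bounds for $1\le p\le2$}\label{sec tight}

In this section $f=\lambda\norm\cdot_{v,p}$ with $\lambda>0$ and $1\le p\le2$, so that $q\in[2,\infty]$.

\subsection{Reduction to One Ridge Regression}

Suppose first that $p>1$. Let $C\equiv BR$, for a Gaussian sketch $R$ with $m$ columns. Let $Y$ minimize $\cost_C$; it is unique, since the loss is strictly convex in $AY$ and the norm is strictly convex. If $Y=0$ let $D\equiv0$. Otherwise let $D$ be diagonal with entries
\[
\eta_i\equiv(2/\lambda)\norm Y_{v,p}^{p-1}\norm{y_i}^{2-p},
\]
where $0^0=1$. The scheme outputs
\[
P\equiv DA^\top M,\qquad M\equiv(I+ADA^\top)^{-1}.
\]
Thus $PB$ solves the ridge problem with penalty $\sum_i\norm{x_i}^2/\eta_i$, in which rows with $\eta_i=0$ are held at zero and left out of the sum.

\begin{theorem}\label{thm ridge}
Let $1<p\le2$, and let $m>k\equiv\min\{4q,\rank(A)\}$. Then
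\[
\E\cost_B(PB)\le\frac{\Delta_*(B)}{1-k/m}.
\]
\end{theorem}

\begin{proof}
Write $V(C)\equiv\Delta_*(C)$, and put
\[
\Theta\equiv C-AY,\qquad Z\equiv A^\top\Theta,\qquad\sigma\equiv f(Y)/2,\qquad\tau\equiv\tr(B^\top MB).
\]
If $Y\ne0$, optimality reads $2z_i=\lambda\norm Y_{v,p}^{1-p}\norm{y_i}^{p-2}y_i$, with $z_i=0$ when $y_i=0$. It follows that $\norm Z_{v,q}=\lambda/2$ and that $\eta_i$ is proportional to $\norm{z_i}^{q-2}$. If $Y=0$, optimality reads $\norm Z_{v,q}\le\lambda/2$. In both cases
\[
Y=DZ,\qquad\ip ZY=\sigma,\qquad\ip\Theta C=\norm\Theta_F^2+\sigma=V(C)-\sigma.
\]

\emph{Reduction to a bound on $\tau$.} Let $Y\ne0$, and let $X$ vanish on the rows with $\eta_i=0$. H\"older's inequality gives $\sum_i\norm{x_i}^2/\eta_i\ge f(X)^2/(4\sigma)$, and the right side is at least $f(X)-\sigma$. The optimal value of the ridge problem is $\tau$, so
\begin{equation}\label{eq major}
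\cost_B(PB)\le\tau+\sigma=\tau+V(C)-\ip\Theta C.
\end{equation}
This also holds when $Y=0$. For an optimal $X^*$, Jensen's inequality and $p\le2$ give $\E V(C)\le\E\cost_C(X^*R)\le\Delta_*(B)$. Since $\ip\Theta C\le V(C)$, it is enough to prove
\begin{equation}\label{eq goal}
(1-k/m)\,\E\tau\le\E\ip\Theta C.
\end{equation}

Weak duality says that
\begin{equation}\label{eq dual}
V(C_1)\ge2\ip{\Theta_1}{C_1}-\norm{\Theta_1}_F^2\qquad\text{whenever }\norm{A^\top\Theta_1}_{v,q}\le\lambda/2,
\end{equation}
and equality holds at $(\Theta,C)$. Together with $V(C_1)\le\cost_{C_1}(Y)$, this shows that $V$ is convex and differentiable with $\nabla V(C)=2\Theta$. Also $\norm\Theta_F\le\norm C_F$. By Lemma~\ref{lem stein}, \eqref{eq goal} follows once we show, for $E\equiv BR'$, that almost surely
\begin{equation}\label{eq curv}
\E_{R'}V''(C;E)\ge(1-k/m)\tau.
\end{equation}
The event $\norm{A^\top C}_{v,q}=\lambda/2$ has probability zero, by homogeneity in $R$. So when $Y=0$, almost surely $V=\norm\cdot_F^2$ near $C$, and \eqref{eq curv} holds. From now on fix $C$ with $Y\ne0$.

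\emph{A lower bound on $V''$.} Take any $\Gamma$ with $\ip\Gamma{AY}=0$, and let $U\equiv A^\top\Gamma$. Let $\hat z_i\equiv z_i/\norm{z_i}$, or zero if $z_i=0$. The function $\norm z^q$ is twice continuously differentiable, and $\ip UY=0$, so
\[
\nu_\theta\equiv\frac{\norm{Z+\theta U}_{v,q}}{\norm Z_{v,q}}=1+\frac{\theta^2\zeta}{2\sigma}+o(\theta^2),
\qquad
\zeta\equiv\sum_i\eta_i\big(\norm{u_i}^2+(q-2)\ip{u_i}{\hat z_i}^2\big).
\]
The matrix $\Theta_1\equiv(\Theta+\theta\Gamma)/\nu_\theta$ is feasible in \eqref{eq dual}, and $\Lambda\equiv\Theta_1-\Theta=\theta\Gamma-\theta^2\zeta\Theta/(2\sigma)+o(\theta^2)$. Using $\ip\Theta{AY}=\sigma$,
\begin{align*}
V(C+\theta E)-V(C)-2\theta\ip\Theta E
&\ge2\ip\Lambda{AY}+2\theta\ip\Lambda E-\norm\Lambda_F^2\\
&=\theta^2\big(2\ip\Gamma E-\norm\Gamma_F^2-\zeta\big)+o(\theta^2).
\end{align*}
Substitute $\Gamma=M^{1/2}G$ and $\tilde E\equiv M^{1/2}E$. Let $F$ be $M^{1/2}AY$ scaled to unit Frobenius norm, and let $W\equiv D^{1/2}A^\top M^{1/2}$. Since $W^\top W=I-M$, we have shown that for all $G$ with $\ip GF=0$,
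\begin{equation}\label{eq test}
V''(C;E)\ge2\ip G{\tilde E}-\norm G_F^2-(q-2)|G|^2,\qquad|G|^2\equiv\sum_i\ip{(WG)_i}{\hat z_i}^2.
\end{equation}
The seminorm $|\cdot|$ is at most $\norm\cdot_F$.

\emph{Two choices of $G$.} As $\tilde E=M^{1/2}BR'$ and $\norm{M^{1/2}B}_F^2=\tau$,
\[
\E_{R'}\norm{\tilde E}_F^2=\tau,\qquad\E_{R'}\ip{\tilde E}F^2\le\tau/m,\qquad\E_{R'}|\tilde E|^2\le\tau/m.
\]
For $G=\tilde E-\ip{\tilde E}FF$ we get $\E_{R'}|G|^2\le4\tau/m$. The right side of \eqref{eq test} then has mean at least $(1-1/m-4(q-2)/m)\tau\ge(1-4q/m)\tau$.

Alternatively take $G=\tilde E(I-\Pi)$, where $\Pi$ projects onto the row space of $Z$. That space contains the rows of $F$ and has dimension at most $\rank(A)$. So $\ip GF=0$ and $|G|=0$, and the mean is at least $(1-\rank(A)/m)\tau$. The better of the two choices gives \eqref{eq curv}.
\end{proof}

\begin{corollary}\label{cor upper}
For $1\le p\le2$ and $\rank(A)\le r$, there is an $\eps$-accurate scheme with $O(\eps^{-1}\min\{r,q,\eps^{-1}\log d\})$ columns.
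\end{corollary}

\begin{proof}
Let $p'$ be conjugate to $q'\equiv\min\{q,\,2+\eps^{-1}\ln d\}$. Then $\norm X_{v,p'}\le\norm X_{v,p}\le e^\eps\norm X_{v,p'}$. Apply Theorem~\ref{thm ridge} with $p'$ in place of $p$, then Markov's inequality to the excess cost, and rescale $\eps$.
\end{proof}

\begin{remark}
The proof of \eqref{eq major} uses only the objective value of the ridge solution. So that solution can be replaced by a $(1+\eps)$-approximate one, obtained by the row sketch of \cite[\S2]{ACW}, whose size depends on the statistical dimension of $AD^{1/2}$.
\end{remark}

\subsection{A Matching Lower Bound}

We show that a good $P$ carries enough information to locate a covariance matrix.

\begin{theorem}\label{thm lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $1\le p\le2$, $\eps\le\eps_0$, $d\ge\eps^{-4}$, $r\ge1$, and $K\equiv\min\{r,q,\eps^{-1}\ln d\}$. There are $\lambda>0$ and a matrix $A$ with $d$ columns and rank at most $r$ for which every $\eps$-accurate scheme has $\Omega(K/\eps)$ columns.
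\end{theorem}

Let $\delta\equiv160\sqrt\eps$, which we may take to be small, and let $n\equiv\lfloor\eps K/(136\delta^2)\rfloor$. The main case is $n\ge17$, which we assume for the next two lemmas. The columns $a_i$ of $A$ will be unit vectors in $\R^n$, and $\lambda\equiv\eps d^{1/q}$.

Let $W$ be standard Gaussian in the space of symmetric $n\times n$ matrices, with the Frobenius inner product. Since $\E\norm W\le2\sqrt n$, the event $\norm W\le4\sqrt n$ has probability at least $1/2$. Let $H$ be $I+\delta W/(4\sqrt n)$ conditioned on this event, so that $\norm{H-I}\le\delta$. For $X\in\R^{d\times n}$ define
\[
\slack_H(X)\equiv\eps^{-1}\norm{AX-H+\tfrac\eps2I}_F^2+\sum_i\big(\norm{x_i}-\ip{x_i}{a_i}\big).
\]
All terms are nonnegative. We have $f(X)\ge\eps\sum_i\norm{x_i}$ and $\tr(AX)=\sum_i\ip{x_i}{a_i}$, so completing the square gives
\begin{equation}\label{eq slack}
\cost_H(X)\ge b_H+\eps\slack_H(X),\qquad b_H\equiv\eps\tr H-\eps^2n/4.
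\end{equation}

\begin{lemma}\label{lem atoms}
There is a choice of $A$ for which $\Delta_*(H)\le b_H+10\eps^2n$ with probability at least $9/10$ over $H$.
\end{lemma}

\begin{proof}
Fix $H$, with eigenvalues $1+\delta_j$. Let $g\sim N(0,I)$, let $a\equiv g/\norm g$, and let $L$ be the density of $N(0,H)$ with respect to $N(0,I)$. Put $w(a)\equiv\E[L(g)\norm g^2\mid a]$. Then $\E\,w(a)aa^\top=H$ and $\E w=\tr H$. By conditional Cauchy--Schwarz and a Gaussian integral,
\[
\E w^2\le n\,\E[L(g)^2\norm g^2]
=n\prod_j(1-\delta_j^2)^{-1/2}\sum_j\frac{1+\delta_j}{1-\delta_j}
\le(\tr H)^2e^{17\delta^2n}.
\]
For the last step, the product is at most $e^{\delta^2n}$, and $n$ times the sum is at most
\[
n^2+2n\sum_j\delta_j+4n^2\delta^2\le(\tr H)^2(1+16\delta^2).
\]
Note that $17\delta^2n\le\eps K/8\le\min\{\eps q,\ln d\}/8$.

Draw the $a_i$ independently and uniformly from the sphere, and let $X$ have rows $w(a_i)a_i/d$. By Jensen's inequality and interpolation between $L^1$ and $L^2$,
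\[
\E f(X)\le\eps(\E w^p)^{1/p}\le\eps(\E w)^{1-2/q}(\E w^2)^{1/q}\le\eps e^{\eps/8}\tr H\le\eps\tr H+\eps^2n/2.
\]
Using $n\le(\ln d)/(136\eps)\le d^{1/8}/(17\eps)$ and $d\ge\eps^{-4}$,
\[
\E\norm{AX-H}_F^2\le\E w^2/d\le4n^2d^{-7/8}\le\eps^2n/4.
\]
So the nonnegative quantity $\Delta_*(H)-b_H$ has mean at most $\eps^2n$. Apply Markov's inequality over $(A,H)$, and fix $A$ by averaging.
\end{proof}

Say that $P$ \emph{fits} $H$ if $\slack_H(PH)\le18\eps n$.

\begin{lemma}\label{lem fit}
Each fixed $P$ fits $H$ with probability at most $2e^{-n^2/80}$.
\end{lemma}

\begin{proof}
Let $p_i$ be the rows of $P$. Sums below omit zero rows, and hats denote normalized vectors. Put $S\equiv\sum_i\hat p_ip_i^\top$.

We may assume that $P$ fits some $H_0$ with $\norm{H_0-I}\le\delta$. For $X\equiv PH_0$, the first term of the slack gives $\norm{AX-I}_*=O(\delta n)$, and then the second gives $\sum_i\norm{x_i}=O(n)$. Since $\norm{x_i-p_i}\le\delta\norm{p_i}$,
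\[
\norm{\hat p_ip_i^\top-a_ix_i^\top}_*\le O(\delta)\norm{x_i}+\norm{\hat x_i-a_i}\norm{x_i}
=O(\delta)\norm{x_i}+\sqrt{2\norm{x_i}(\norm{x_i}-\ip{x_i}{a_i})}.
\]
Summing, with Cauchy--Schwarz, gives $\norm{S-AX}_*=O(\delta n)$. So for small enough $\eps_0$, $\norm{S-I}_*\le n/10$.

On the symmetric matrices, a space of dimension $N\equiv n(n+1)/2$, define the quadratic form
\[
Q(E)\equiv\sum_i\norm{(I-a_ia_i^\top)Ep_i}^2/\norm{p_i}.
\]
For the unconditioned $W$, the vector $Wp_i$ has covariance $(\norm{p_i}^2I+p_ip_i^\top)/2$. Therefore
\[
\tr Q=\E\,Q(W)\ge\tfrac{n-1}2\tr S\ge0.8N.
\]
On the other hand $Q(E)\le\tr(ESE)\le\norm E_F^2+\tr(ES_+E)$, where $S_+$ is the positive semidefinite part of $S-I$. The form $\tr(ES_+E)$ has trace $\frac{n+1}2\tr S_+\le N/10$. Let $\mathcal V$ be the span of the eigenvectors of $Q$ with eigenvalue at least $1/2$, and let $\nu\equiv\dim\mathcal V$. Then
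\[
0.8N\le(\nu+N/10)+(N-\nu)/2,\qquad\text{so}\qquad\nu\ge n^2/5.
\]

Now suppose $P$ fits $H$. For $x=Hp_i$ we have $\norm x^2-\ip x{a_i}^2\le4\norm{p_i}(\norm x-\ip x{a_i})$. Hence $Q(H)\le72\eps n$, and the projection of $H$ onto $\mathcal V$ has squared norm at most $144\eps n$. Before conditioning, that projection is a shifted Gaussian with variance $\delta^2/(16n)$ in each direction. A shift can only lower the probability of a centered ball, so this event has probability at most
\[
\Pr[\chi^2_\nu\le2304\,\eps n^2/\delta^2]\le\Pr[\chi_\nu^2\le\nu/2]\le e^{-\nu/16}.
\]
Conditioning multiplies this by at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lower}]
Consider an $\eps$-accurate scheme with $m$ columns. Let $B\equiv HG$, where $G$ has $d'\ge m$ columns and independent $N(0,1/d')$ entries. Take $d'$ so large that $\norm{GG^\top-I}\le\eps$ with probability at least $9/10$. On that event $(1-\eps)\cost_H(X)\le\cost_B(XG)\le(1+\eps)\cost_H(X)$ for all $X$. So for each $H$, with probability at least $0.8$,
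\begin{equation}\label{eq transfer}
\cost_H(PH)\le(1+4\eps)\Delta_*(H).
\end{equation}
Given $R$, the sketch $BR$ is a function of $m$ independent samples from $N(0,H^2)$. Their Kullback--Leibler divergence from $m$ standard Gaussian samples is
\begin{equation}\label{eq kl}
m\sum_j\big(\delta_j+\delta_j^2/2-\ln(1+\delta_j)\big)\le2m\norm{H-I}_F^2,
\end{equation}
where $1+\delta_j$ are the eigenvalues of $H$.

Suppose $n\ge17$, and take $A$ from Lemma~\ref{lem atoms}. On the event of that lemma $\Delta_*(H)\le2\eps n$, so by \eqref{eq slack} and \eqref{eq transfer}, $P$ fits $H$ with probability at least $0.7$. If the samples are replaced by standard ones, $P$ becomes independent of $H$, and by Lemma~\ref{lem fit} the probability drops to at most $2e^{-n^2/80}$. The data processing inequality and \eqref{eq kl} give
\[
0.7\,(n^2/80-\ln2)-\ln2\le2m\delta^2n.
\]
Hence $m=\Omega(n/\delta^2)=\Omega(K/\eps)$.

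If $n<17$ then $K=O(1)$, and we use a different instance. Let $A$ be the single row $(1,0,\dots,0)$, let $\lambda=1$, and let $H$ be a scalar $h\in\{1,1+\delta\}$. If $y$ is the first entry of $P$, then
\[
\cost_H(PH)\ge(h(y-1)+\tfrac12)^2+h-\tfrac14,\qquad\Delta_*(H)=h-\tfrac14.
\]
So \eqref{eq transfer} places $y$ within $3\sqrt\eps$ of $1-1/(2h)$. These intervals are disjoint for the two values of $h$, so the scheme identifies $h$ with probability at least $0.8$. By \eqref{eq kl} and Pinsker's inequality, $m=\Omega(1/\eps)$.
\end{proof}

\end{document}
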